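\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Hd}{\mathrm{H}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Sample Approximation of Moment-Based Distributionally Robust Models: A Number of Scenarios Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributionally robust models in which each decision depends on a $d$-dimensional random vector through $k$ linear forms. The forms may vary arbitrarily with the decision. For the mean--covariance ambiguity set, we show that the optimal worst-case error of an $N$-scenario approximation is $\sqrt{k}\min\{1,(d/N)^{1/k}\}$, up to absolute constants, for all $k$, $d$ and $N$. The number of scenarios needed is therefore linear in $d$, whereas bounds based on covering the support are exponential in $d$. The same rate holds, up to a logarithm, with a chance constraint whose safe set is convex and contains the mean in its interior. We also obtain finite-sample bounds on the true optimal value, and scenario sets of polynomial size for general convex moment conditions and supports.
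\end{abstract}

\section{Introduction}

A distributionally robust optimization (DRO) model is often solved by restricting the distributions in its ambiguity set $\cP$ to a finite set of scenarios. Lei and Mehrotra \cite{LM} analyzed this method for the chance constrained model
\begin{equation}\label{model}
\begin{aligned}
v^*:=\inf_{x\in\mathcal X}q(x),\qquad q(x):=\sup_{\bP\in\cP}\ &\E_{\bP}[F(x,\xi)]\\
\text{s.t. }&\Prob_{\bP}(G(x,\xi)\le0)\ge1-\theta,
\end{aligned}
\end{equation}
where $\xi\in\R^d$ and $\theta\in[0,1]$. Their error bound is governed by the radius with which the $N$ scenarios cover the support. This radius is at best of order $N^{-1/d}$, so the guarantee requires exponentially many scenarios. Yet they report that 500 to 1000 scenarios are enough in dimension ten, where $N^{-1/d}$ still exceeds $1/2$.

This paper asks how many scenarios are really needed. For moment-based ambiguity sets, the scenarios need not cover the support at all. The exponent of the error is determined by the number of linear forms that one decision sees, and the dimension enters only as a linear factor in $N$.

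\begin{assumption}\label{basic}
Let $1\le k\le d$ and $\cA_k:=\{A\in\R^{k\times d}\mid AA^T=I\}$. (1.1) $\mathcal X$ is any nonempty set. (1.2) For each $x\in\mathcal X$ there is $A_x\in\cA_k$ such that $F(x,\xi)=f_x(A_x\xi)$ and $G(x,\xi)=g_x(A_x\xi)$. (1.3) The functions $f_x,g_x:\R^k\to\R$ are Lipschitz with constants $\kappa^F,\kappa^G$.
\end{assumption}

A portfolio model whose utility and risk constraint depend on the return $x^T\xi$ has $k=1$. A maximum of $j$ functions affine in $\xi$, together with a joint chance constraint on $l$ affine rows, has $k\le j+l$. Every model with Lipschitz data has $k\le d$. No convexity is assumed. The row spaces of the matrices $A_x$ typically span $\R^d$, so the dimension cannot be reduced in advance.

\subsection{Literature Review}

For the model
\begin{equation}\tag{DRO}\label{DRO}
\inf_{x\in\mathcal X}\sup_{\bP\in\cP}\E_{\bP}[F(x,\xi)],
\end{equation}
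Xu, Liu and Sun \cite{XLS} proved that sampling the support gives a convergent approximation under matrix moment constraints. Liu, Pichler and Xu \cite{LPX} and Chen, Sun and Xu \cite{CSX} bounded the Hausdorff distance between $\cP$ and its discretization by a multiple of the covering radius. Lei and Mehrotra \cite{LM} take this bound as a hypothesis and derive an error of order $(\log N/N)^{1/(2d)}$ for \eqref{model} under uniform sampling. Aigner et al.\ \cite{ADLPS} obtain multiplicative guarantees for monotone homogeneous objectives by partitioning the support. All these guarantees need a scenario near every point of the support.

Low-dimensional structure has been used in other ways. By the projection property of Popescu \cite{Pop}, extended in \cite{YLSS}, a linear image of a mean--covariance set is again such a set. Cheng et al.\ \cite{Cheng} and Jiang et al.\ \cite{JCPS} reduce the size of semidefinite reformulations by selecting a subspace, through principal components or through a nonconvex optimization. These results do not provide one small scenario set that serves all decisions.

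Distances between $k$-dimensional projections of measures appear in \cite{PC,NWR}. Bartl and Mendelson \cite{BM} and Boedihardjo \cite{Boe} give sharp estimates of such distances between one distribution and its empirical measure. For a standard Gaussian and $k=1$, the Kantorovich distance is of order $\sqrt{d/N}$. Our problem differs in three respects. One support must serve the whole ambiguity set, the moment constraints must hold exactly, and the weights may depend on the projection. The resulting rate for $k=1$ is $d/N$.

Besides the projection property, our proofs borrow two ideas. The convex hull of $e^{CR^2}d$ random points in high dimension contains the essential part of a ball of radius $R$ \cite{GH,LPRT}. Mean-preserving rounding to a grid is the basis of dual quantization \cite{PW}.

\subsection{Contributions}

Our main result is the optimal discretization error of the mean--covariance ambiguity set. Theorem~\ref{upper} constructs, without knowledge of the model, a set of $d(C/\varepsilon)^k$ scenarios with error $\varepsilon\sqrt k$. Theorem~\ref{lower} shows that $d(c/\varepsilon)^k$ scenarios are necessary for small $\varepsilon$, even if they are tailored to the model. Theorem~\ref{chance} extends the upper bound to \eqref{model} with the chance constraint left unchanged, at the cost of one logarithm. Section~\ref{bounds} gives confidence bounds for $v^*$ itself.

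These results assume a support that is large enough to contain the scenarios. Theorem~\ref{general} treats general convex moment conditions and convex supports under a Slater-type condition. For fixed $k$ and $\varepsilon$, polynomially many scenarios suffice, and $O(d)$ independent samples suffice on a box. We have not determined the optimal dependence on $\varepsilon$ in that theorem. Wasserstein balls, in contrast, need exponentially many scenarios already for $k=1$.

\section{Model Approximation and Known Technical Results}

For a finite set $S\subset\R^d$, let $\cP_S$ consist of the members of $\cP$ that are supported on $S$. The approximation of \eqref{model} is
\begin{equation}\label{sampled}
\begin{aligned}
\hat v_S:=\inf_{x\in\mathcal X}q_S(x),\qquad q_S(x):=\sup_{\bQ\in\cP_S}\ &\E_{\bQ}[F(x,\xi)]\\
\text{s.t. }&\Prob_{\bQ}(G(x,\xi)\le0)\ge1-\theta,
\end{aligned}
\end{equation}
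with $\sup\emptyset=-\infty$. Since $\cP_S\subseteq\cP$, we have $q_S\le q$ and $\hat v_S\le v^*$.

\subsection{Additional Definitions}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For $A\in\cA_k$, the matrix $\Pi_A:=I-A^TA$ is the projection onto $\ker A$, and $A_\#\bP$ is the law of $A\xi$ under $\bP$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, unless a dependence is displayed. The values of $c$ and $C$ may change from line to line. All distributions have finite means.

\begin{definition}[Projected Hausdorff distance]
With $\mathbb W_1$ the Kantorovich metric, let
\[
\Hd_k(S,\cP):=\sup_{A\in\cA_k}\ \sup_{\bP\in\cP}\ \inf_{\bQ\in\cP_S}\mathbb W_1(A_\#\bP,A_\#\bQ).
\]
\end{definition}

For $k=d$ this is the Hausdorff distance used in \cite{LM,LPX}. Under Assumption~\ref{basic}, if the chance constraint is vacuous, then
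\begin{equation}\label{valuegap}
0\le q(x)-q_S(x)\le\kappa^F\Hd_k(S,\cP)\qquad\text{for all }x\in\mathcal X.
\end{equation}

\begin{definition}[Mean--covariance sets]
Let $\cP(m,\Sigma):=\{\bP\mid\E_{\bP}[\xi]=m,\ \Cov_{\bP}(\xi)\preceq\Sigma\}$ and $\cP^0:=\cP(0,I)$. An ambiguity set has \emph{type $(\rho,\lambda)$} if it is a union of sets $\cP(m,\Sigma)$ with $\|m\|\le\rho$ and $I\preceq\Sigma\preceq\lambda I$. In that case we put $K:=\lambda k+\rho^2$.
\end{definition}

An affine change of variables turns any $\cP(m,\Sigma)$ with $\Sigma\succ0$ into $\cP^0$, for which $K=k$. It preserves Assumption~\ref{basic}, with the Lipschitz constants measured in the new variables.

\subsection{Known Results}

\begin{lemma}[see \cite{Ball,DS,Ver}]\label{known}
(i) An $n_1\times n_2$ matrix $Z$ with independent standard Gaussian entries satisfies $\Prob(\|Z\|>\sqrt{n_1}+\sqrt{n_2}+s)\le e^{-s^2/2}$ for $s\ge0$.

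(ii) Every subset of a ball of radius $R$ in an $n$-dimensional normed space contains a $\delta$-net with at most $(1+2R/\delta)^n$ points.

(iii) Let $a$ be uniform on the unit sphere of $\R^n$, let $\|u\|=1$ and let $0<s<1$. Then $\Prob(a^Tu\ge s)\le e^{-ns^2/2}$ and $\Prob(\|a-u\|\le s)\le s^{n-1}$.
\end{lemma}

\begin{lemma}[see {\cite[Chapters 2 and 4]{Ver}}]\label{conc}
Let $v\in\R^d$ be a random vector such that $u^Tv$ has sub-Gaussian norm at most $B$ for every unit vector $u$, and let $\tau>0$. There is $c=c(B,\tau)>0$ with the following property. For $n\ge d/c$ independent copies of $v$, with probability at least $1-e^{-cn}$, the sample averages of $u^Tv$, $(u^Tv)^2$ and $(u^Tv)_+$ are within $\tau$ of their expectations for all unit vectors $u$.
\end{lemma}

The first two averages are handled by the Hoeffding and Bernstein inequalities on a $1/4$-net. The bound on the second makes the third Lipschitz in $u$, so Hoeffding's inequality on a finer net applies to it.

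\section{New Convergence Results}

A simple observation shows why covering is unnecessary. Let $a$ be a unit vector, and let $Y$ be a scalar random variable with mean zero and variance at most one. Draw an index $i$ with probability $a_i^2$, independently of $Y$, and put $\xi=Ye_i/a_i$. Then $a^T\xi=Y$, $\E[\xi]=0$ and $\E[\xi\xi^T]\preceq I$. Thus the $d$ coordinate axes reproduce every one-dimensional projection of $\cP^0$ exactly.

Proposition~\ref{flats} is a counterpart for general $k$, with random $k$-dimensional affine subspaces in place of the axes. Proposition~\ref{lift} discretizes these subspaces. We then derive the upper bound, the lower bound and the result for chance constraints.

\begin{proposition}\label{flats}
There is a constant $C_0\ge1$ with the following property. Let $R\ge\sqrt k$, $t\ge1$ and $M=\lceil e^{C_0R^2}(d+t)\rceil$. Let $Z_j=(z_j,U_j)$, $j\le M$, be independent standard Gaussian matrices, with $z_j\in\R^d$ and $U_j\in\R^{d\times k}$. With probability at least $1-e^{-t}$, we have $\max_j\|Z_j\|\le C(R+\sqrt{d+t})$ and the following holds.

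For every $A\in\cA_k$ and every $\|w\|\le R$, there are an index set $J$, a probability vector $(p_j)_{j\in J}$ and points $y_j\in\R^k$ such that the vectors $v_j:=z_j+U_jy_j-w$ satisfy
\begin{gather}
\|y_j\|\le2,\qquad\|AU_j\|\le7\sqrt k,\qquad Av_j=0\qquad(j\in J),\label{f1}\\
\sum_{j\in J}p_jv_j=0,\qquad\sum_{j\in J}p_jv_jv_j^T\preceq C_0\Pi_A,\qquad\sum_{j\in J}p_jU_jU_j^T\preceq C_0R^2I.\label{f2}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: one pair $(A,w)$.} Let $Z=(z,U)$ be standard Gaussian and let $\Gamma=AU$. Call $Z$ \emph{regular} if
\[
(\det\Gamma)^2\ge k!/2,\qquad\|\Gamma\|\le6\sqrt k,\qquad y:=\Gamma^{-1}A(w-z)\ \text{satisfies}\ \|y\|\le1.
\]
Since $k!\ge(k/e)^k$, the smallest singular value of $\Gamma$ is then at least $\sqrt{k!/2}\,(6\sqrt k)^{1-k}\ge10^{-k}$.

The variable $(\det\Gamma)^2$ is distributed as a product of independent chi-squared variables with $1,\dots,k$ degrees of freedom. Its first two moments are $k!$ and $k!(k+2)!/2$. By the Paley--Zygmund inequality and Lemma~\ref{known}(i), the two conditions on $\Gamma$ hold with probability at least
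\[
\frac1{2(k+1)(k+2)}-e^{-8k}\ge\frac1{4(k+1)(k+2)}.
\]
Given such a $\Gamma$, the last condition asks the independent standard Gaussian vector $Az$ to lie in an ellipsoid. This ellipsoid has volume at least $\sqrt{k!/2}\,(2/\sqrt k)^k\ge1/\sqrt2$, and it lies within distance $R+6\sqrt k\le7R$ of the origin. Hence $Z$ is regular with probability at least $e^{-CR^2}$.

For regular $Z$, the vector $v=z+Uy-w$ lies in $\ker A$. We now thin the regular matrices so that $v$ becomes symmetric. Suppose that $k<d$, and choose a unit vector $u_0\in\ker A$ with $\Pi_Aw=\|\Pi_Aw\|u_0$. Regularity and $y$ depend only on $AZ$, which is independent of $\Pi_AZ$. Therefore, given $AZ$,
\[
v\sim N(-\Pi_Aw,\ \sigma^2\Pi_A),\qquad\sigma^2=1+\|y\|^2\in[1,2].
\]
The conditional density $\phi$ of $u_0^Tv$ is at least $\phi_*:=(4\pi)^{-1/2}e^{-2R^2}$ on $[-1,1]$. Using auxiliary randomness, \emph{accept} a regular $Z$ with probability $\mathbf 1\{|u_0^Tv|\le1\}\,\phi_*/\phi(u_0^Tv)$. If $k=d$, accept every regular $Z$; then $v=0$, and the assertions below about $\ker A$ are vacuous. In both cases $Z$ is accepted with probability at least $e^{-C_1R^2}$.

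Given acceptance and $AZ$, the coordinate $u_0^Tv$ is uniform on $[-1,1]$. The remaining part of $v$ is an independent centered Gaussian vector on $\ker A\cap u_0^\perp$, with variance $\sigma^2$ in each direction. Thus $v$ is symmetric, and its marginals have sub-Gaussian norm at most $C$. A unit vector $u\in\ker A$ has a component of length at least $1/\sqrt2$ along $u_0$ or orthogonal to $u_0$. Jensen's inequality then gives
\[
\E(u^Tv)_+=\tfrac12\E|u^Tv|\ge\frac1{2\sqrt2}\min\Big\{\frac12,\sqrt{\frac2\pi}\Big\}>\frac16.
\]

Let $n\ge Cd$ and $M_0=\lceil2ne^{C_1R^2}\rceil$. We apply the Chernoff bound and Lemma~\ref{conc}. With probability at least $1-2e^{-cn}$, at least $n$ of $Z_1,\dots,Z_{M_0}$ are accepted, and the first $n$ accepted matrices satisfy
\begin{equation}\label{spread}
\frac1n\sum_jv_jv_j^T\preceq C_2^2I,\qquad\frac1n\sum_j(u^Tv_j)_+\ge\frac{\|u\|}8\quad\text{for all }u\in\ker A.
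\end{equation}

\emph{Step 2: a net of pairs.} There are at most $(eM_0/n)^n\le e^{CR^2n}$ subsets $J'$ of $\{1,\dots,M_0\}$ of size $n$. Apply Lemma~\ref{known}(i) to each $d\times n(k+1)$ matrix $(Z_j)_{j\in J'}$. Whenever $n\ge d+t$, we obtain with probability at least $1-e^{-t}/3$ that
\begin{equation}\label{subset}
\frac1n\sum_{j\in J'}Z_jZ_j^T\preceq C_3^2R^2I\qquad\text{for all such }J'.
\end{equation}

Put $\delta=e^{-C_4R^2}$, where $C_4$ is large in terms of $C_2$ and $C_3$. Since $k\le R^2$, this makes $10^kR^4\sqrt\delta$ as small as we wish. Take $\delta$-nets of $\cA_k$, in the operator norm, and of the ball of radius $R$. By Lemma~\ref{known}(ii), they form at most $(3/\delta)^{kd}(3R/\delta)^d\le e^{CC_4R^4d}$ pairs. Let $n=\lceil C_5R^4(d+t)\rceil$, with $C_5$ large in terms of $C_4$. Then \eqref{spread} holds at all these pairs with probability at least $1-e^{-t}/3$. We work on this event and on \eqref{subset}.

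\emph{Step 3: all pairs.} Given $(A,w)$, choose a net pair $(A',w')$ with $\|A-A'\|\le\delta$ and $\|w-w'\|\le\delta$. Let $J'$ be its set of $n$ accepted indices, with associated vectors $y_j'$ and $v_j'$. By \eqref{subset},
\[
\frac1n\sum_{j\in J'}\|(A-A')Z_j\|_F^2\le C_3^2R^2k\delta^2\le C_3^2R^4\delta^2.
\]
Hence $J:=\{j\in J'\mid\|(A-A')Z_j\|\le\sqrt\delta\}$ satisfies $|J'\setminus J|\le C_3^2R^4\delta n\le n/2$.

Let $j\in J$. The matrix $AU_j$ has norm at most $7\sqrt k$ and smallest singular value at least $10^{-k}/2$. Since $A'(z_j+U_jy_j')=A'w'$, the residual $r_j:=Aw-A(z_j+U_jy_j')$ has norm at most $\delta+R\delta+\sqrt{2\delta}\le4R\sqrt\delta$. Put $y_j=y_j'+(AU_j)^{-1}r_j$. Then
\[
\|y_j-y_j'\|\le\omega:=8\cdot10^kR\sqrt\delta\le1,
\]
and \eqref{f1} holds.

We have $v_j-v_j'=U_j(y_j-y_j')+w'-w$. So \eqref{subset} gives, for every unit vector $u$,
\[
\Big(\frac1n\sum_{j\in J}\big(u^T(v_j-v_j')\big)^2\Big)^{1/2}\le C_3R\omega+\delta.
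\]
If $u\in\ker A$, then $u^Tv_j'=(\Pi_{A'}u)^Tv_j'$ and $\|\Pi_{A'}u\|\ge1-\delta$. By the Cauchy--Schwarz inequality, $\frac1n\sum_{j\in J'\setminus J}|u^Tv_j'|\le C_2C_3R^2\sqrt\delta$. Combining these estimates with \eqref{spread} for $(A',w')$, our choice of $C_4$ yields
\begin{equation}\label{spread2}
\frac1n\sum_{j\in J}v_jv_j^T\preceq4C_2^2\Pi_A,\qquad\frac1n\sum_{j\in J}(u^Tv_j)_+\ge\frac{\|u\|}{10}\quad\text{for all }u\in\ker A.
\end{equation}

\emph{Step 4: the weights.} The second sum in \eqref{spread2} is the support function of the convex set $\{\frac1n\sum_{j\in J}\tau_jv_j\mid0\le\tau_j\le1\}\subseteq\ker A$. This set therefore contains the ball of radius $1/10$ in $\ker A$. The vector $\bar v=\frac1n\sum_{j\in J}v_j$ has norm at most $2C_2$. With $\alpha=1/(20C_2)$, we can thus write $-\alpha\bar v=\frac1n\sum_{j\in J}\tau_jv_j$ with $\tau_j\in[0,1]$. Define
\[
p_j:=\frac{\tau_j+\alpha}{\sum_{i\in J}(\tau_i+\alpha)}\le\frac{2(1+\alpha)}{\alpha n}.
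\]
Then $\sum_jp_jv_j=0$. For $C_0$ large, the rest of \eqref{f2} follows from \eqref{subset} and \eqref{spread2}, and we also have $M\ge M_0$.

Finally, Lemma~\ref{known}(i) and a union bound give the estimate of $\max_j\|Z_j\|$ with probability at least $1-e^{-t}/3$. The conclusions involve only the matrices $Z_j$, so the auxiliary randomness can be discarded.
\end{proof}

We now define the scenarios. Fix $K\ge k$ and $0<\eta\le1/4$. Put $b=(10C_0)^{-1/2}$, $R=\sqrt K/b$ and $L=\lceil\log_2(3/\eta)\rceil$. Draw $Z_1,\dots,Z_M$ as in Proposition~\ref{flats}, and consider the set
\begin{equation}\label{scen}
\big\{\,b2^\ell(z_j+U_jy)\ \big|\ j\le M,\ \ 0\le\ell\le L,\ \ y\in\Delta_\ell\mathbb Z^k,\ \ \|y\|\le3\,\big\}.
\end{equation}
We call it $S(\eta)$ when $\Delta_\ell=2^{\ell/2}\eta/R$, and $S^\circ(\eta)$ when $\Delta_\ell=\eta/R$. In both cases $\Delta_\ell\sqrt k\le b\sqrt{6\eta}\le1$. Comparing volumes, level $\ell$ has at most $(C/(\Delta_\ell\sqrt k))^k$ grid points. Since $(R/\sqrt k)^k\le e^{R^2}$, summing over $\ell$ gives
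\begin{equation}\label{size}
|S(\eta)|\le e^{CK}(d+t)\eta^{-k},\qquad|S^\circ(\eta)|\le e^{CK}(d+t)\eta^{-k}\log(1/\eta).
\end{equation}
On the event of Proposition~\ref{flats}, all scenarios have norm at most $C\sqrt{K+d+t}/\eta$.

\begin{proposition}\label{lift}
Assume the event of Proposition~\ref{flats}, and let $S$ be $S(\eta)$ or $S^\circ(\eta)$. Let $A\in\cA_k$, and let $w$ be a finitely valued random vector with $\|w\|\le3\sqrt K/\eta$ and $\E\|w\|^2\le K$. Then there is a random vector $\zeta\in S$ with
\[
\E[\zeta\mid w]=w,\qquad\E[(\zeta-w)(\zeta-w)^T]\preceq\tfrac12\Pi_A+\eta I,\qquad\E\|A(\zeta-w)\|\le\eta\sqrt k.
\]
For $S^\circ(\eta)$ we also have $\|A(\zeta-w)\|\le\eta(\sqrt K+2\|w\|)$ almost surely.
\end{proposition}

\begin{proof}
Let $\ell\ge0$ be the least integer with $\|w\|\le2^\ell\sqrt K$. Then $\ell\le L$ and $2^\ell\sqrt K\le\max\{\sqrt K,2\|w\|\}$. Hence
\begin{equation}\label{levels}
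\E[4^\ell]\le5,\qquad\E[8^\ell]\le5\cdot2^L\le30/\eta.
\end{equation}
Given $w$, apply Proposition~\ref{flats} to $w/(b2^\ell)$ and draw $j$ with probability $p_j$. Round the coordinates of $y_j$ independently to adjacent multiples of $\Delta_\ell$, preserving their means. The result $\tilde y$ has norm at most $3$, so $\zeta:=b2^\ell(z_j+U_j\tilde y)$ belongs to $S$.

Write $\zeta-w=\zeta_1+\zeta_2$, where $\zeta_1=b2^\ell v_j$ and $\zeta_2=b2^\ell U_j(\tilde y-y_j)$. Then $\E[\zeta_1\mid w]=0$ and $\E[\zeta_2\mid w,j]=0$, so the two terms are uncorrelated. Each rounded coordinate has variance at most $\Delta_\ell^2/4$. By \eqref{f2},
\[
\E[\zeta_1\zeta_1^T\mid w]\preceq\frac{4^\ell}{10}\Pi_A,\qquad\E[\zeta_2\zeta_2^T\mid w]\preceq\frac{8^\ell\eta^2}{40}I.
\]
Together with \eqref{levels}, this proves the matrix inequality. Since $A\zeta_1=0$,
\[
\E\|A(\zeta-w)\|\le\eta\sqrt{k/40}\;\E[8^{\ell/2}]\le\eta\sqrt{k/40}\;\E[4^\ell]\le\eta\sqrt k.
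\]
For $S^\circ(\eta)$, \eqref{f1} gives $\|A\zeta_2\|\le7b2^\ell k\eta/R\le\eta2^\ell\sqrt K$.
\end{proof}

We can now prove that linearly many scenarios suffice.

\begin{theorem}\label{upper}
Let $0<\varepsilon\le1$, $t\ge1$, $K=\lambda k+\rho^2$ and $S=S(\varepsilon/(4\sqrt\lambda))$. Then
\[
|S|\le e^{CK}(d+t)\,\varepsilon^{-k}.
\]
With probability at least $1-e^{-t}$, every ambiguity set $\cP$ of type $(\rho,\lambda)$ satisfies
\[
\Hd_k(S,\cP)\le\varepsilon\sqrt k.
\]
This remains true if $\cP$ is restricted to any support that contains the ball of radius $C\sqrt{\lambda(K+d+t)}/\varepsilon$ about the origin.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/(4\sqrt\lambda)$. The size bound follows from \eqref{size}, because $\lambda^k\le e^K$. Assume the event of Proposition~\ref{flats}. Fix $A\in\cA_k$ and a random vector $\xi$ with law in $\cP(m,\Sigma)$. Conditional expectations of $\xi$ on finite partitions have laws in $\cP(m,\Sigma)$ and approximate $\xi$ in $L^1$. So we may assume that $\xi$ is finitely valued.

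Define
\[
X=\Sigma A^T(A\Sigma A^T)^{-1}A(\xi-m),\qquad\Sigma_A=\Sigma A^T(A\Sigma A^T)^{-1}A\Sigma.
\]
Then $A(m+X)=A\xi$, $\E X=0$ and $\E[XX^T]\preceq\Sigma_A$. Since $\Sigma\succeq I$, for every $u$ we have
\[
u^T(\Sigma-\Sigma_A)u=\min_{y\in\R^k}(u-A^Ty)^T\Sigma(u-A^Ty)\ge\|\Pi_Au\|^2.
\]
Thus $\Sigma_A+\Pi_A\preceq\Sigma$. As $\Sigma_A$ has rank $k$, we also get $\E\|X\|^2\le\lambda k$.

For parameters $\beta,\beta'\in[\eta,1]$, put
\begin{equation}\label{shrink}
s=\frac1{1+\beta\|X\|/\sqrt K},\qquad Y=sX,\qquad w=m+(1-\beta')(Y-\E Y).
\end{equation}
We have $\|Y\|\le\sqrt K/\eta$, and so $\|w\|\le3\sqrt K/\eta$. Also $\E w=m$, $\Cov(w)\preceq(1-\eta)\Sigma_A$ and $\E\|w\|^2\le K$. Let $\zeta$ be given by Proposition~\ref{lift}. Then $\E\zeta=m$ and
\[
\Cov(\zeta)\preceq(1-\eta)\Sigma_A+\tfrac12\Pi_A+\eta I\preceq(1-\eta)(\Sigma_A+\Pi_A)+\eta\Sigma\preceq\Sigma.
\]
So the law of $\zeta$ belongs to $\cP(m,\Sigma)$ and is supported on $S$.

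To estimate the error, note that
\begin{equation}\label{meanshift}
\|\E Y\|\le\E\|X-Y\|\le\beta\,\E\|X\|^2/\sqrt K\le\beta\sqrt{\lambda k}.
\end{equation}
Since $w-m-X=(1-\beta')(Y-X-\E Y)-\beta'X$, we obtain
\begin{equation}\label{error}
\E\|A(\zeta-\xi)\|\le(2\beta+\beta'+\eta)\sqrt{\lambda k}.
\end{equation}
The choice $\beta=\beta'=\eta$ gives $\varepsilon\sqrt k$. Finally, restricting $\cP$ to a support that contains $S$ leaves $\cP_S$ unchanged.
\end{proof}

The next theorem shows that both the factor $d$ and the exponent $k$ are necessary. The factor $d$ arises because the covariance bound limits the probability of a single scenario.

\begin{theorem}\label{lower}
For every $k\le d$, there is a model satisfying Assumption~\ref{basic}, with $\cP=\cP^0$, $\kappa^F=1$ and $G\equiv-1$, such that every set $S$ of at most $N$ points satisfies
\[
\Hd_k(S,\cP^0)\ge v^*-\hat v_S\ge\frac{\sqrt k}{512}\min\{1,(d/N)^{1/k}\}.
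\]
\end{theorem}

\begin{proof}
Let the decision be $x=(A,\tau)\in\cA_k\times[1/2,1]$. Put
\[
T_\tau=\{\pm\tau\sqrt k\,e_i\mid i\le k\}\subset\R^k,\qquad F(x,\xi)=-\operatorname{dist}(A\xi,T_\tau).
\]
The uniform distribution on $A^TT_\tau$ belongs to $\cP^0$, so $v^*=0$. The first inequality follows from \eqref{valuegap}.

Let $\varepsilon=\frac1{256}\min\{1,(d/N)^{1/k}\}$, and suppose that $\hat v_S>-\varepsilon\sqrt k/2$. By Markov's inequality, for every $x$ some $\bQ\in\cP^0_S$ puts more than half of its mass on points with $\operatorname{dist}(A\xi,T_\tau)\le\varepsilon\sqrt k$. The origin is not such a point. Testing the covariance bound in the direction of an atom $\xi\ne0$ gives $\bQ(\{\xi\})\le\|\xi\|^{-2}$. Consequently, for every $(A,\tau)$,
\begin{equation}\label{count}
\sum_{\xi\in S\setminus\{0\}}\|\xi\|^{-2}\,\mathbf 1\{\operatorname{dist}(A\xi,T_\tau)\le\varepsilon\sqrt k\}>\frac12.
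\end{equation}

Now draw $A$ and $\tau$ uniformly and independently. If $\|A\xi-\tau\sqrt k\,e_1\|\le\varepsilon\sqrt k$, then
\[
\|A\xi\|\ge\frac{\sqrt k}4,\qquad\Big|\tau-\frac{\|A\xi\|}{\sqrt k}\Big|\le\varepsilon,\qquad\Big\|\frac{A\xi}{\|A\xi\|}-e_1\Big\|\le4\varepsilon.
\]
Since $\E\|A\xi\|^2=k\|\xi\|^2/d$, the first event has probability at most $16\|\xi\|^2/d$. Given $\|A\xi\|$, the direction of $A\xi$ is uniform and independent of $\tau$. By Lemma~\ref{known}(iii), the other two events then have joint probability at most $4\varepsilon\,(4\varepsilon)^{k-1}$. The same bound holds for each of the $2k$ points of $T_\tau$. So the left side of \eqref{count} has expectation at most
\[
32k(4\varepsilon)^kN/d\le32k\,64^{-k}\le1/2,
\]
which is a contradiction.
\end{proof}

\begin{corollary}\label{sharp}
For all $1\le k\le d$ and $N\ge1$,
\[
c\sqrt k\min\{1,(d/N)^{1/k}\}\le\inf_{|S|\le N}\Hd_k(S,\cP^0)\le C\sqrt k\min\{1,(d/N)^{1/k}\}.
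\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{lower}. For the upper bound, take $t=1$ and $\varepsilon=C(d/N)^{1/k}$ in Theorem~\ref{upper}, with $C$ large. If this $\varepsilon$ exceeds $1$, use $S=\{0\}$, for which $\Hd_k\le\sqrt k$.
\end{proof}

A small Kantorovich distance does not by itself preserve a chance constraint. The construction can be tuned so that safe outcomes are always sent to safe scenarios.

\begin{theorem}\label{chance}
Let Assumption~\ref{basic} hold, and let $\cP$ have type $(\rho,\lambda)$. Suppose that each safe set $\{z\in\R^k\mid g_x(z)\le0\}$ is convex and contains the ball of radius $\gamma>0$ about $A_x\E_{\bP}[\xi]$ for every $\bP\in\cP$. Let $\Lambda=\max\{1,\sqrt K/\gamma\}$, $0<\varepsilon\le1$ and $S=S^\circ(\varepsilon/(27\Lambda^2\sqrt\lambda))$. With probability at least $1-e^{-t}$,
\[
0\le q(x)-q_S(x)\le\kappa^F\varepsilon\sqrt k\qquad\text{for all }x\in\mathcal X.
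\]
\end{theorem}

\begin{proof}
Fix $x$, put $A=A_x$, and let $D$ be the safe set. Let $\xi$ have a law in $\cP(m,\Sigma)$ that is feasible in \eqref{model}. We may assume that $\xi$ is finitely valued. Indeed, since $D$ is closed and convex, conditioning on finite partitions that refine the event $\{A\xi\in D\}$ preserves feasibility.

Repeat the proof of Theorem~\ref{upper} on $S^\circ(\eta)$, with
\[
\eta=\frac{\varepsilon}{27\Lambda^2\sqrt\lambda},\qquad\beta=4\Lambda\eta,\qquad\beta'=18\Lambda^2\eta.
\]
The law of $\zeta$ lies in $\cP_S$, and \eqref{error} gives $\E\|A(\zeta-\xi)\|\le\varepsilon\sqrt k$. It remains to show that $A\xi\in D$ implies $A\zeta\in D$.

Let $A\xi\in D$ and $z=Am+(1-\beta')sAX$. By \eqref{shrink}, $1-s=\beta\|Y\|/\sqrt K$. By convexity and $\gamma\Lambda\ge\sqrt K$, the set $D$ contains the ball about $z$ of radius
\[
\gamma\big(1-(1-\beta')s\big)\ge\frac\gamma2(\beta'+1-s)\ge9\Lambda\eta\sqrt K+2\eta\|Y\|.
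\]
By \eqref{meanshift}, we have $\|Aw-z\|\le\beta\sqrt K$ and $\|w\|\le2\sqrt K+\|Y\|$. The last part of Proposition~\ref{lift} now gives
\[
\|A\zeta-z\|\le(4\Lambda+5)\eta\sqrt K+2\eta\|Y\|.
\]
Hence $A\zeta\in D$.
\end{proof}

Take $t=d$ and $N\ge2d$ large enough for the construction. By \eqref{size}, the error of \eqref{sampled} with $N$ scenarios is then
\[
O\Big(\kappa^F\big(d\log(N/d)/N\big)^{1/k}\Big),
\]
with a constant that depends only on $k,\rho,\lambda$ and $\gamma$. The model in Theorem~\ref{lower} satisfies the hypotheses, so this rate is optimal up to the logarithm. No density bound and no sensitivity assumption in $\theta$ are needed.

\section{Upper and Lower Bounds}\label{bounds}

The confidence limits in \cite{LM} concern expected values of the sampled model. Since $\hat v_S\le v^*$, an upper limit for the sampled model need not be one for $v^*$. Our results give bounds for $v^*$ from a single draw of the scenarios. In the setting of Theorem~\ref{chance}, with $t=\max\{1,\log(1/\alpha)\}$, the interval
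\[
[\,\hat v_S,\ \hat v_S+\kappa^F\varepsilon\sqrt k\,]
\]
contains $v^*$ with probability at least $1-\alpha$.

For an arbitrary Lipschitz function $G$, we relax the sampled constraint. Given $h>0$, define
\[
q_S^+(x):=\kappa^Fh+\sup\Big\{\E_{\bQ}[F(x,\xi)]\ \Big|\ \bQ\in\cP_S,\ \Prob_{\bQ}\big(G(x,\xi)\le\kappa^G\sqrt h\big)\ge1-\theta-\sqrt h\Big\}.
\]

\begin{proposition}\label{bracket}
Let Assumption~\ref{basic} hold and let $\Hd_k(S,\cP)<h$. For every $x\in\mathcal X$:

(i) $\hat v_S\le v^*\le q(x)\le q_S^+(x)$.

(ii) If $\Prob_{\bQ}(G(x,\xi)\le-\kappa^G\sqrt h)\ge1-\theta+\sqrt h$ for all $\bQ\in\cP_S$, then $\Prob_{\bP}(G(x,\xi)\le0)\ge1-\theta$ for all $\bP\in\cP$.
\end{proposition}

\begin{proof}
For each $\bP\in\cP$, there are $\bQ\in\cP_S$ and a coupling $(z,z')$ of their images under $A_x$ with $\E\|z-z'\|\le h$. The expectations of $f_x(z)$ and $f_x(z')$ differ by at most $\kappa^Fh$. By Markov's inequality, $|g_x(z)-g_x(z')|\le\kappa^G\sqrt h$ outside an event of probability at most $\sqrt h$. Both statements follow.
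\end{proof}

The bounds hold for all $x$ at once, so $x$ may be computed from the same scenarios. Part (ii) covers the usual distributionally robust chance constraint, which is imposed for every distribution in $\cP$.

\section{Examples}

We now examine the three families of ambiguity sets considered in \cite{LM}.

\subsection{Moment-Based Ambiguity Sets}

Let $\Psi$ be any family of lower semicontinuous convex functions $\psi:\R^d\to\R\cup\{+\infty\}$, and let
\begin{equation}\label{moment}
\cP=\{\bP\mid\E_{\bP}[\psi(\xi)]\le0\ \text{for all }\psi\in\Psi\}.
\end{equation}
This form allows closed convex supports, conditions on the mean, matrix bounds on second moments, and bounds on absolute deviations or semivariances. We assume a normalization and a Slater-type condition.

\begin{assumption}\label{slater}
(2.1) $\E_{\bP}[\xi\xi^T]\preceq I$ for all $\bP\in\cP$. (2.2) For some $m\in\R^d$ and $0<r\le1$, the set $\cP$ contains every member of $\cP(m,r^2I)$ that is supported on $m+[-r,r]^d$.
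\end{assumption}

\begin{theorem}\label{general}
Let $0<\varepsilon\le1$, and let $\cP$ have the form \eqref{moment} and satisfy Assumption~\ref{slater}.

(i) There is an explicit set $S$, depending only on $d,k,\varepsilon,r$, with $\Hd_k(S,\cP)\le\varepsilon\sqrt k$ and $|S|\le(2d)^{E}$, where $E=r^{-3}(C/\varepsilon)^{3k+6}$.

(ii) Suppose also that $\cP=\{\bP\in\cP'\mid\bP(\Xi)=1\}$. Here $\cP'\supseteq\cP(m,r^2I)$ has the form \eqref{moment}, and $\Xi$ is a product of closed intervals that contains $[-r,r]^d$ and $m+[-r,r]^d$. Then there is an explicit product distribution on $\Xi$ such that $C(k,\varepsilon,r)(d+t)$ independent samples give $\Hd_k(S,\cP)\le\varepsilon\sqrt k$ with probability at least $1-e^{-t}$.
\end{theorem}

The proof uses the following substitute for Proposition~\ref{lift}.

\begin{lemma}\label{kernel}
Let $0<a\le R$.

(i) There is an explicit set $S$ with $|S|\le(2d)^{C(R/a)^3}$ such that, for each $\|w\|\le R$, some member of $\cP(w,a^2I)$ is supported on $S\cap(w+[-a,a]^d)$.

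(ii) Let $\Xi=\prod_i\Xi_i\supseteq[-a,a]^d$ be a product of closed intervals. Let $S$ consist of $C(R/a)(d+t)$ independent samples from a suitable product distribution $\mu$ on $\Xi$, where $C(R/a)$ depends only on $R/a$. With probability at least $1-e^{-t}$, for each $\|w\|\le R$ with $w+[-a,a]^d\subseteq\Xi$, some member of $\cP(w,a^2I)$ is supported on $S$.
\end{lemma}

\begin{proof}
(i) Rescale so that $a=2$. Take $d$ columns of a Hadamard matrix whose order $d'$ is a power of two with $d\le d'<2d$. The resulting rows $h_i\in\{\pm1\}^d$ satisfy $\sum_ih_ih_i^T=d'I$.

Scan the coordinates of $w$ in order. Extend the current block until its norm would exceed $1/2$, make the offending coordinate a block of its own, and start again. Each completed round uses more than $1/4$ of $\|w\|^2$. We obtain at most $8R^2+1$ intervals $T$, each of which satisfies $\|w_T\|\le1/2$ or is a singleton.

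On a singleton, round randomly to the adjacent integers, preserving the mean. On any other block, let $c_i=h_{i,T}^Tw_T$ and $l_i=\lceil|c_i|\rceil\le d$. For $c_i\ne0$, give probability $|c_i|l_i/d'$ to the vector $\operatorname{sign}(c_i)h_{i,T}/l_i$, and give the remaining probability to $0$. This is possible because
\[
\frac1{d'}\sum_i|c_i|l_i\le\frac1{d'}\sum_i(|c_i|+c_i^2)\le\|w_T\|+\|w_T\|^2\le1.
\]
The mean is $\frac1{d'}\sum_ic_ih_{i,T}=w_T$. The second moment is $\frac1{d'}\sum_{c_i\ne0}(|c_i|/l_i)h_{i,T}h_{i,T}^T\preceq I$.

Treat the blocks independently. The resulting vector has mean $w$ and covariance at most $I$, and it differs from $w$ by at most $3/2$ in each coordinate. As $w$ varies, a block has at most $d$ possible right endpoints and at most $4d^2+2R+4$ possible values. Let $S$ consist of all concatenations of at most $8R^2+1$ such blocks. Then $|S|\le(2d)^{CR^3}$.

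(ii) Rescale so that $a=3$, and put $\delta=(R+2)^{-3}/32$. Let $\mu_i$ give mass $\delta$ to each integer $z\in\Xi_i$ with $2\le|z|\le R+2$. These atoms have a first moment $m_i$ with $|m_i|\le1/32$, and a second moment of at most $1/16$. Give mass $1/3\mp m_i/2$ to $\pm1$, and the rest to $0$. Then $\mu_i$ has mean zero, second moment at most one, and mass at least $1/4$ at each of $0,\pm1$. Let $\mu=\bigotimes_i\mu_i$.

Call $w'$ \emph{admissible} if $\|w'\|\le R+1$ and $w'+[-1,1]^d\subseteq\Xi$. For such a point, define $\nu=\bigotimes_i\nu_i$ as follows. If $|w_i'|\le1/2$, obtain $\nu_i$ from $\mu_i$ by adding $w_i'/2$ to the mass at $1$ and subtracting it from the mass at $-1$. Otherwise, let $\nu_i$ be the mean-preserving rounding of $w_i'$ to the adjacent integers. Then $\nu\in\cP(w',I)$, and
\[
\E_\nu\Big[\frac{d\nu}{d\mu}\Big]\le\prod_i\big(1+4(w_i')^2/\delta\big)\le\Theta:=e^{4(R+1)^2/\delta}.
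\]
Let $\tilde\nu$ be $\nu$ conditioned on $\{d\nu/d\mu\le100\Theta\}$, an event of $\nu$-probability at least $0.99$. Its mean is within $1/8$ of $w'$, and its second moment about $w'$ is at most $1.1I$. Under $\nu$ the coordinates are independent and bounded by $R+2$. So under $\tilde\nu$ the marginals of $\xi-w'$ have sub-Gaussian norm at most $C(R)$.

Since $\tilde\nu\le102\Theta\mu$, rejection sampling extracts independent draws from $\tilde\nu$ out of the sample, at rate $1/(102\Theta)$. Apply the Chernoff bound and Lemma~\ref{conc} at each point of a $1/4$-net of the admissible set. The net has at most $(CR)^d$ points. With $C(R)(d+t)$ samples, the following holds with probability at least $1-e^{-t}$. Each net point $w'$ has a distribution on $S$ with mean within $1/4$ of $w'$ and second moment about $w'$ at most $2I$.

Now let $w$ be as in the statement. For each unit vector $u$, the point $w+u$ is admissible. Its nearest net point gives a distribution $\bQ_u$ on $S$ with $u^T(\E_{\bQ_u}[\xi]-w)\ge1/2$. The second moment of $\bQ_u$ about $w$ is at most $(\sqrt2+5/4)^2I\preceq9I$. By the separation theorem, $w$ is a convex combination of these finitely many means. The corresponding mixture belongs to $\cP(w,9I)$.
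\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $\eta=\varepsilon/8$ and $D=(3/\eta^2)^k$. We use Lemma~\ref{kernel} with $R=\sqrt{2D}/\eta$ and $a=\eta r$, which gives the stated sizes.

Fix $A\in\cA_k$ and a random vector $\xi$ with law in $\cP$. Partition the ball of radius $\sqrt k/\eta$ in $\R^k$ into at most $D$ cells of diameter at most $2\eta\sqrt k$. Let $B_0$ be the union of three events: $A\xi$ lies outside the ball; $A\xi$ lies in a cell of probability below $\eta^2/D$; an independent coin with success probability $\eta^2$ succeeds. Then $\eta^2\le\Prob(B_0)\le3\eta^2$.

Partition the complement of $B_0$ according to the cell of $A\xi$. Let $X$ be the conditional expectation of $\xi$ given the resulting partition, with $B_0$ as one part. Each part has probability at least $\eta^2/(2D)$, and $\E[XX^T]\preceq I$. Hence $\|X\|\le R$. Moreover,
\[
\E\|A(X-\xi)\|\le2\eta\sqrt k+2\E[\|A\xi\|\mathbf 1_{B_0}]\le(2+2\sqrt3)\eta\sqrt k.
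\]

Assumption~\ref{slater} implies $\|m\|\le1$, so $w=(1-\eta)X+\eta m$ has norm at most $R$. In case (ii), convexity also gives $w+[-a,a]^d\subseteq\Xi$. Given $w$, draw $\zeta\in S$ from the distribution in Lemma~\ref{kernel}. Then
\[
\zeta=(1-\eta)X+\eta V,\qquad V:=m+(\zeta-w)/\eta,
\]
and the law of $V$ lies in $\cP(m,r^2I)$.

In case (i), $V\in m+[-r,r]^d$, so the law of $V$ lies in $\cP$. Convexity and Jensen's inequality give
\[
\E\psi(\zeta)\le(1-\eta)\E\psi(\xi)+\eta\E\psi(V)\le0\qquad(\psi\in\Psi).
\]
In case (ii), the same inequality holds for the functions that define $\cP'$, and $\zeta\in S\subseteq\Xi$. In both cases the law of $\zeta$ lies in $\cP_S$. Finally,
\[
\E\|A(\zeta-X)\|\le\eta(\E\|AX\|+\E\|AV\|)\le(1+\sqrt2)\eta\sqrt k.
\]
The total error is at most $8\eta\sqrt k$.
\end{proof}

For general convex supports, linear size is impossible, and the degree of the polynomial must grow as $r$ decreases.

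\begin{proposition}
Let $1\le s\le d/16$ be an integer and let $r=1/(4\sqrt s)$. Let $\cP$ consist of the members of $\cP^0$ supported on $\Xi=[-r,r]^d+\{u\mid\|u\|\le1\}$, so that Assumption~\ref{slater} holds. If $|S|<(d/(2^{20}s))^{s/16}$, then $\Hd_1(S,\cP)\ge1/4$.
\end{proposition}

\begin{proof}
Write each $\xi\in S\cap\Xi$ as a point of the cube plus a vector $u$ with $\|u\|\le1$. The set $T_\xi=\{i\mid|u_i|>r\}$ has at most $16s$ elements. A random set $T$ of $s$ indices satisfies $|T\cap T_\xi|>s/16$ with probability at most $2^s(16s/d)^{s/16}$. By a union bound, some $T$ satisfies $|T\cap T_\xi|\le s/16$ for all $\xi\in S\cap\Xi$.

Put $a=\mathbf 1_T/\sqrt s$. On $S\cap\Xi$ we have $|a^T\xi|\le2r\sqrt s+1/4=3/4$. The uniform distribution on $\{\pm a\}$ belongs to $\cP$ and has $|a^T\xi|=1$.
\end{proof}

\subsection{Mean and Variance Ambiguity Sets}

The mean and variance set of \cite{LM} confines $\E_{\bP}[\xi]$ to a box around $\mu_0$ and requires $\Cov_{\bP}(\xi)\preceq\gamma_s\Sigma_0$. In the variables $(\gamma_s\Sigma_0)^{-1/2}(\xi-\mu_0)$ it has type $(\rho,1)$, where $\rho$ is the largest norm of a permitted mean. The set need not be convex, but Theorems~\ref{upper} and~\ref{chance} apply to it.

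The set of Delage and Ye \cite{DY} is defined by
\[
\E_{\bP}[\xi-\mu_0]^T\Sigma_0^{-1}\E_{\bP}[\xi-\mu_0]\le\gamma_1,\qquad\E_{\bP}[(\xi-\mu_0)(\xi-\mu_0)^T]\preceq\gamma_2\Sigma_0.
\]
For $\gamma_1<\gamma_2$, put $\rho^2=\gamma_1/(\gamma_2-\gamma_1)$ and $\lambda=1+\rho^2$. In the variables $((\gamma_2-\gamma_1)\Sigma_0)^{-1/2}(\xi-\mu_0)$, this set is the union of $\cP(m,\lambda I-mm^T)$ over $\|m\|\le\rho$. It therefore has type $(\rho,\lambda)$.

In both examples, $e^{CK}d\,\varepsilon^{-k}$ scenarios give $\Hd_k\le\varepsilon\sqrt k$. The exponential dependence on $\rho^2$ cannot be removed. Let $\cP$ be the union of $\cP(m,I)$ over $\|m\|\le\rho$, with $0<\rho\le\sqrt d$, and suppose that $\Hd_1(S,\cP)<\rho/4$. Each $\bQ\in\cP_S$ has $\E_{\bQ}\|\xi\|^2\le2d$. For a unit vector $a$, approximating the point mass at $\rho a$ requires at least half of the mass to lie on $\{a^T\xi\ge\rho/2\}$. So this half-space contains a scenario with $\|\xi\|^2\le4d$. Taking $a$ at random, Lemma~\ref{known}(iii) gives $|S|\ge e^{\rho^2/32}$.

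The sampling distribution also matters. The set $\cP^0_S$ is empty unless some scenario has norm at most $\sqrt d$. For $N$ uniform samples from a ball of radius at least $2\sqrt d$ about the origin, this happens with probability at most $N2^{-d}$.

\subsection{Wasserstein Ambiguity Sets}

Our constructions add noise in many directions at once. A covariance bound permits this, because it limits each direction separately. A transport budget does not.

\begin{proposition}
Let $\cP$ be the Euclidean Wasserstein ball on $\R^d$ of any order $p\ge1$ and radius $d_0$, centered at a distribution $\bP'$ with $n$ atoms. If $n|S|<e^{d/8}$, then $\Hd_1(S,\cP)\ge d_0/2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{known}(iii) and a union bound, some unit vector $a$ satisfies $a^T(\xi-\xi')\le\|\xi-\xi'\|/2$ for all $\xi\in S$ and all atoms $\xi'$ of $\bP'$. Every $\bQ\in\cP_S$ then has $\E_{\bQ}[a^T\xi]\le\E_{\bP'}[a^T\xi]+d_0/2$. The translate of $\bP'$ by $d_0a$ belongs to $\cP$ and increases this expectation by $d_0$.
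\end{proof}

\end{document}
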